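# Stochastic Approximation Approaches to the Solution Path of Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group distributionally robust optimization (GDRO) minimizes the largest of $m$ risks, and its top-$k$ variant minimizes the average of the $k$ largest. For one value of $k$, $\widetilde O((D^2G^2+m)/\epsilon^2)$ samples suffice, where $D$ is the size of the domain and $G$ bounds the gradients. Since the right $k$ is seldom known in advance, we ask how many samples are needed to solve the problem for *every* $k$. We prove that the answer is
$$\widetilde\Theta\left(\frac{D^2G^2\min\{\sqrt m,\ \epsilon^{-1/2}\}+m}{\epsilon^2}\right).$$
We then settle the same question for the balls of every Rényi divergence, over all radii. The factor $\sqrt m$ becomes $m^{(p-1)/(p+1)}$ for order $p\ge1$ and $m^{(1-p)/2}$ for order $p\le 1$. It is thus $m$ for conditional value at risk, $m^{1/3}$ for $\chi^2$, and $m^{1/4}$ for Hellinger. Kullback–Leibler is the only member of the family whose entire path always costs as little as one GDRO problem, up to logarithms.

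## 1 Introduction

A learner with one data distribution minimizes one risk. A learner serving $m$ distributions $\mathcal P_1,\dots,\mathcal P_m$ has $m$ risks $R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\ell(w;z)]$ and must decide how to combine them. GDRO takes their maximum (Sagawa et al., 2020). Because one atypical distribution can dictate the maximum, Zhang et al. (2023) also study average top-$k$ risk optimization (AT$_k$RO):
$$\min_{w\in\mathcal W}\ \max_{q\in\Delta_m,\ \|q\|_\infty\le 1/k}\ \Big\{\phi(w,q)=\sum_{i=1}^m q_iR_i(w)\Big\},\tag{1}$$
where $\Delta_m$ is the probability simplex. This is GDRO at $k=1$ and average risk minimization at $k=m$.

They give two kinds of stochastic approximation (SA) methods for (1). Sampling all distributions equally often takes $\widetilde O(m(D^2G^2+1)/\epsilon^2)$ samples. Sampling on demand, according to the current weights $q$, takes only $\widetilde O((D^2G^2+m)/\epsilon^2)$. The saving arises because most of the data come from the distributions that matter for the given $k$.

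However, $k$ expresses a compromise between the worst case and the average, and one would like to see the alternatives before choosing. Data gathered on demand for one $k$ need not serve another. This raises our question:

> *How much of the saving from on-demand sampling remains if $k$ is chosen after the data are collected?*

We call a family of $\epsilon$-optimal models, one for each level $k$, an *$\epsilon$-path*. We show that an $\epsilon$-path for (1) multiplies the $D^2G^2$ term by $\min\{\sqrt m,\epsilon^{-1/2}\}$, up to logarithms, and that no algorithm does better.

### 1.1 Extension to Divergence Balls

The constraint in (1) forces $q$ to spread over at least $k$ distributions. For $p\in(0,\infty]$, we can measure the spread by the exponential of the Rényi entropy,
$$\mathrm{eff}_p(q)=\Big(\sum_i q_i^p\Big)^{1/(1-p)},\qquad \mathrm{eff}_1(q)=e^{-\sum_i q_i\ln q_i},\qquad \mathrm{eff}_\infty(q)=\frac1{\|q\|_\infty},$$
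and define
$$\mathcal Q_k=\{q\in\Delta_m:\mathrm{eff}_p(q)\ge k\},\qquad \mathcal L_k(w)=\max_{q\in\mathcal Q_k}\phi(w,q).$$
The case $p=\infty$ is (1). As $k$ ranges over the real interval $[1,m]$, the sets $\mathcal Q_k$ range over all Rényi balls of order $p$ around the uniform weights. For finite $p$ these are also the Cressie–Read balls.

We consider both the integer levels $\mathcal K=[m]=\{1,\dots,m\}$ and the real levels $\mathcal K=[1,m]$. Theorems 3 and 4 show that the sample complexity of an $\epsilon$-path is
$$\widetilde\Theta\left(\frac{D^2G^2\min\{m^{a},\ \epsilon^{-1/2}\}+m}{\epsilon^2}\right),\tag{2}$$
with the exponent $a$ in Table 1.

| Order | Example | $\mathcal K=[m]$ | $\mathcal K=[1,m]$ |
|---|---|---|---|
| $0<p<1$ | Hellinger ($p=1/2$) | $(1-p)/2$ | $(1-p)/2$ |
| $p=1$ | Kullback–Leibler (KL) | $0$ | $0$ |
| $1<p<\infty$ | $\chi^2$ ($p=2$) | $(p-1)/(2p)$ | $(p-1)/(p+1)$ |
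| $p=\infty$ | top-$k$, conditional value at risk (CVaR) | $1/2$ | $1$ |

*Table 1: The exponent $a$.*

All these paths join the same two endpoints, yet their costs differ polynomially. For example, let $D^2G^2=m$ and $\epsilon\le m^{-2}$. Up to logarithms, the KL path costs $m/\epsilon^2$, the $\chi^2$ path $m^{4/3}/\epsilon^2$, the integer top-$k$ path $m^{3/2}/\epsilon^2$, and the CVaR path $m^2/\epsilon^2$.

## 2 Related Work

For a single GDRO problem, nearly optimal SA methods were developed by Soma et al. (2022), Haghtalab et al. (2022), Carmon and Hausler (2022), and Zhang et al. (2023). Soma et al. also prove an $\Omega((D^2G^2+m)/\epsilon^2)$ lower bound. Later work treats sparse instances (Nguyen et al., 2024), varying numbers of samples per round (Bai et al., 2025), and CVaR and $\chi^2$ penalties (Wang and Yang, 2025). Cressie–Read balls around a single distribution are studied by Duchi and Namkoong (2021) and Aigner-Horev et al. (2026). These results concern one robustness level at a time.

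A separate literature asks how many *solutions* or *solver calls* are needed to cover a family of objectives. Goel and Meyerson (2006) and Gupta et al. (2023) consider top-$k$ and more general norms, and Kim et al. (2025) consider power means. For objectives that are concave in a scalar parameter, $O(\epsilon^{-1/2})$ solutions suffice (Giesen et al., 2012). The same count governs the approximation of a concave function by bisection (Rote, 1992). We use this idea, and do not claim the count as new.

When samples are reused under several weight vectors, the cost is governed by the mass of their coordinatewise maximum. We take this observation from Z. Zhang et al. (2024), who bound that mass along the Hedge iterates for a single problem. Our contributions are a bound on this mass along the path of dual solutions, and lower bounds showing that the resulting overhead is necessary for every algorithm. We are not aware of earlier work on the on-demand sample complexity of these paths.

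## 3 SA Approaches to the Solution Path

### 3.1 Preliminaries

We work in the setting of Zhang et al. (2023), with $m\ge2$. Let $\nu$ be a distance-generating function that is $1$-strongly convex with respect to a norm $\|\cdot\|$, and let $B_\nu$ be its Bregman distance.

**Assumption 1.** $\mathcal W$ is compact and convex, and $\max_{\mathcal W}\nu-\min_{\mathcal W}\nu\le D^2$.

**Assumption 2.** Each $R_i$ is convex, and $\mathrm E_{z\sim\mathcal P_i}[\nabla\ell(w;z)]$ is a subgradient of $R_i$ at $w$.

**Assumption 3.** For all $w$ and $z$, $0\le\ell(w;z)\le1$ and $\|\nabla\ell(w;z)\|_*\le G$.

An algorithm adaptively chooses which distribution to sample next, and may store its samples. An $\epsilon$-path is a family $(w_k)_{k\in\mathcal K}$ with
$$\mathcal L_k(w_k)\le\min_{w\in\mathcal W}\mathcal L_k(w)+\epsilon\quad\text{for all }k\in\mathcal K.$$
We write $g(q)=\min_{w}\phi(w,q)$, which is concave, and $\mathbf 1/m$ for the uniform weights. The *envelope* of a finite set $\mathcal A\subset\Delta_m$ is
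$$\mathrm{env}(\mathcal A)=\sum_{i=1}^m\max_{q\in\mathcal A}q_i .$$
It is subadditive under unions and is at most $\min\{|\mathcal A|,m\}$. Throughout, $c$, $C$, and the constants in $O(\cdot)$ depend only on $p$. The tilde notation hides powers of $\ln(m/\epsilon)$.

### 3.2 Stochastic Mirror Descent for a Single Level

We need a solver whose use of each distribution is controlled by its dual output. A two-timescale version of stochastic mirror descent (Nemirovski et al., 2009) has this property.

---
**Algorithm 1: Stochastic Mirror Descent for a Single Level**

**Input:** a closed convex set $\mathcal Q\subseteq\Delta_m$ containing $\mathbf 1/m$, and $\alpha,\delta\in(0,1)$.

1. Set $n=\lceil200\ln(4m/\delta)/\alpha^2\rceil$, $B=\lceil D^2G^2\rceil$, $T=nB$, $\eta_w=D/(G\sqrt T)$, and $\eta_q=\sqrt{2(\ln m)/n}$. Start from $w_1=\arg\min\nu$ and $q_1=\mathbf 1/m$.
2. For $b=1,\dots,n$:
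   - For $t=(b-1)B+1,\dots,bB$, draw $i_t\sim q_b$ and $z_t\sim\mathcal P_{i_t}$, and set $w_{t+1}=\arg\min_{w\in\mathcal W}\{\eta_w\langle\nabla\ell(w_t;z_t),w\rangle+B_\nu(w,w_t)\}$.
   - Let $\bar w_b$ be the average of these $B$ iterates $w_t$. Draw one new sample from each distribution, and let $\hat R_b\in[0,1]^m$ list their losses at $\bar w_b$.
   - Set $q_{b+1}=\arg\min_{q\in\mathcal Q}\{-\eta_q\langle\hat R_b,q\rangle+\mathrm{KL}(q\|q_b)\}$.
3. Return $\bar w=\frac1n\sum_b\bar w_b$, $\bar q=\frac1n\sum_bq_b$, and $\hat f=\frac1n\sum_b\langle q_b,\hat R_b\rangle$.
---

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{q\in\mathcal Q}\phi(\bar w,q)-\alpha\le\hat f\le g(\bar q)+\alpha\tag{3}$$
*and uses at most $2T\bar q_i+2n$ samples from each $\mathcal P_i$.*

### 3.3 Bisection with Shared Samples

We attach to each $\mathcal P_i$ one tape of independent samples, drawn only when first needed. **Every call to Algorithm 1 reads each tape from its beginning.** By Theorem 1, the total cost is then governed by the envelope of the returned weights.

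It remains to choose the levels at which to call the solver. Write $\mathcal Q_k=\{q\in\Delta_m:\Psi(q)\le\psi(k)\}$, where
$$(\Psi(q),\psi(k))=\begin{cases}(-\sum_iq_i^p,\ -k^{1-p}),&p<1,\\ (\sum_iq_i\ln q_i,\ -\ln k),&p=1,\\ (\sum_iq_i^p,\ k^{1-p}),&1<p<\infty,\\ (\|q\|_\infty,\ 1/k),&p=\infty.\end{cases}$$
In each case $\Psi$ is convex and $\psi$ is decreasing. We process one range of levels $[\kappa,\kappa']$ at a time, where $1\le\kappa<m$ and $\kappa'=\min\{2\kappa,m\}$. On this range, put
$$\Phi(q)=\frac{\Psi(q)-\psi(\kappa')}{\psi(\kappa)-\psi(\kappa')},\qquad \rho(k)=\frac{\psi(k)-\psi(\kappa')}{\psi(\kappa)-\psi(\kappa')}\in[0,1],$$
so that $\mathcal Q_k=\{\Phi\le\rho(k)\}$. To *solve at $\rho$* means to call Algorithm 1 on $\{\Phi\le\rho\}$, unless this has been done already. The outputs are denoted by $\bar w(\rho)$, $\bar q(\rho)$, and $\hat f(\rho)$.

---
**Algorithm 2: Bisection with Shared Samples**

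**Input:** $\epsilon,\delta\in(0,1)$ and $\kappa_0\in[1,m)$.

1. Set $\alpha=\epsilon/14$ and $H=\lceil\log_2(m^{C_0}/\alpha^3)\rceil$, with $C_0$ from Lemma 5. All calls use accuracy $\alpha$ and failure probability $\delta/(m2^{H+2})$.
2. For each integer $1\le k<\kappa_0$, obtain $w_k$ by calling Algorithm 1 on $\mathcal Q_k$.
3. For each $\kappa\in\{\kappa_0,2\kappa_0,4\kappa_0,\dots\}$ with $\kappa<m$, visit $[0,1]$. To visit an interval $[l,r]$ with midpoint $o$:
   - Solve at $l$, $o$, and $r$.
   - If $r-l>2^{-H}$ and $\hat f(o)-\frac12(\hat f(l)+\hat f(r))>3\alpha$, split the interval and visit both halves.
   - Otherwise, declare it final, and set $w_k=\bar w(o)$ for all $k\in[\kappa,\kappa']$ with $\rho(k)\in[l,r]$.
---

The next theorem is deterministic. Its second part says that the returned weights must overlap heavily, even when there are many calls. Define
$$\Gamma(\kappa)=\begin{cases}\kappa^{(1-p)/2},&p<1,\\ (m/\kappa)^{(p-1)/(p+1)},&1\le p<\infty,\\ m/\kappa,&p=\infty.\end{cases}$$

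**Theorem 2.** *Suppose that every call made for the range $[\kappa,\kappa']$ satisfies (3). Then:*

*(i) $w_k$ is $\epsilon$-optimal for every $k\in[\kappa,\kappa']$;*

*(ii) the weights returned by these calls have envelope at most $CH^2\min\{\Gamma(\kappa),\epsilon^{-1/2}\}$.*

**Theorem 3.** *Let $a$ be as in Table 1. Set $\kappa_0=m^a$ if $\mathcal K=[m]$, $p>1$, and $m^a\le\epsilon^{-1/2}$. Otherwise set $\kappa_0=1$. Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-path after drawing*
$$O\left(\frac{D^2G^2\min\{m^a,\epsilon^{-1/2}\}\ln^3(m/\epsilon)+m}{\epsilon^2}\,\ln\frac m{\epsilon\delta}\right)$$
*samples.*

**Remark 1.** For integer top-$k$, the factor $\sqrt m$ has a short explanation. At most $\sqrt m$ levels satisfy $k\le\sqrt m$, and each adds at most $1$ to the envelope. All other levels have weights at most $1/\sqrt m$, so together they add at most $\sqrt m$. For finite $p$, the bound comes from the curvature of $\Psi$.

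**Comparisons with Zhang et al. (2023).** Their methods give an integer top-$k$ path in two direct ways. Running their Algorithm 5 at all levels on common data costs $\widetilde O(m(D^2G^2+1)/\epsilon^2)$. Running their Algorithm 7 separately on a geometric grid of levels costs $\widetilde O(\min\{m,1/\epsilon\}(D^2G^2+m)/\epsilon^2)$. Theorem 3 takes the square root of the smaller overhead on $D^2G^2$, and incurs only a logarithmic overhead on $m$. They also point out that reusing a sample within one run biases the gradients. This problem does not arise here, because each call reads each sample at most once.

## 4 Lower Bounds for the Solution Path

**Theorem 4.** *Fix $p\in(0,\infty]$ and $\mathcal K\in\{[m],[1,m]\}$. Let $DG\ge1$ and $\epsilon\le10^{-5}$. Suppose that an algorithm draws at most $N$ samples and, on every instance satisfying Assumptions 1–3, returns an $\epsilon$-path with probability at least $2/3$. Then*
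$$N\ge c\,\frac{D^2G^2\min\{m^a,\epsilon^{-1/2}\}+m}{\epsilon^2}.$$
*This holds even for affine losses on a Euclidean box.*

The construction has a common set of distributions $S_0$ and further sets $S_1,\dots,S_J$, each hiding its own high-dimensional vector. A scalar parameter trades the risk on $S_0$ against the others. As the level varies, the adversary pairs $S_0$ with each $S_j$ in turn, so the learner must recover all $J$ vectors. The exponent $a$ reflects how many sets can be accommodated before the adversary prefers to spread its weight among them.

**Remark 2.** For $p=\infty$, the levels responsible for the overhead lie within a factor $3/2$ of one another. Knowing $k$ roughly therefore does not avoid it. For real levels and $\epsilon\le m^{-2}$, the bound is $\Omega(mD^2G^2/\epsilon^2)$, so the saving from on-demand sampling is lost entirely.

**Remark 3.** For randomized predictors over a finite class $\mathcal H$ with losses in $[0,1]$, (2) holds with $\ln|\mathcal H|$ in place of $D^2G^2$. For the upper bound, take $\mathcal W$ to be the simplex over $\mathcal H$ with the negative entropy. For the lower bound, let $\mathcal H$ be the vertices of our box. The losses are affine, so a mixture of vertices has the same risks as its mean.

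## 5 Analysis

### 5.1 Proof of Theorem 1

We use the following consequence of Lemma 2.1 of Nemirovski et al. (2009). Suppose mirror descent starts at the minimizer of a $1$-strongly convex distance-generating function with range at most $\Omega^2$. With step size $\eta$ and arbitrary vectors $h_t$, its iterates $x_t$ satisfy, for every feasible $x$,
$$\sum_t\langle h_t,x_t-x\rangle\le\frac{\Omega^2}\eta+\frac\eta2\sum_t\|h_t\|_*^2.\tag{4}$$
Put $\Lambda=\ln(4m/\delta)$. Each of the four probabilistic steps below fails with probability at most $\delta/4$.

Let $h_t=\nabla\ell(w_t;z_t)$ and $\zeta_t=\mathrm E_{t-1}[h_t]-h_t$. If $t$ lies in block $b$, then $\mathrm E_{t-1}[h_t]$ is a subgradient of $\phi(\cdot,q_b)$ at $w_t$. Following the ghost-iterate argument of Nemirovski et al., let $w_t'$ be the mirror descent iterates driven by $\zeta_t$. Apply (4) to both sequences, using $\|\zeta_t\|_*\le2G$. By convexity,
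$$B\sum_b\phi(\bar w_b,q_b)-Tg(\bar q)\le\frac{2D^2}{\eta_w}+\frac52\eta_wG^2T+\sum_t\langle\zeta_t,w_t-w_t'\rangle .$$
The last sum is a martingale with increments bounded by $4\sqrt2DG$. By the Hoeffding–Azuma inequality, it is at most $8DG\sqrt{T\Lambda}$. The same inequality gives $\hat f\le\frac1n\sum_b\phi(\bar w_b,q_b)+\sqrt{\Lambda/(2n)}$. Since $T\ge nD^2G^2$, we obtain
$$\hat f\le g(\bar q)+14\sqrt{\Lambda/n}\le g(\bar q)+\alpha.$$

Next, convexity, the Hoeffding–Azuma inequality, and a union bound give $R_i(\bar w)\le\frac1n\sum_b\hat R_{b,i}+\sqrt{\Lambda/(2n)}$ for all $i$. By (4), $\frac1n\sum_b\langle q,\hat R_b\rangle\le\hat f+\sqrt{2(\ln m)/n}$ for all $q\in\mathcal Q$. Together these prove the left inequality in (3).

Finally, let $N_i=|\{t:i_t=i\}|$. Multiplying conditional moment generating functions gives $\mathrm E[\exp(N_i-(e-1)T\bar q_i)]\le1$. Markov's inequality and a union bound yield $N_i\le2T\bar q_i+\Lambda\le 2T\bar q_i+n$ for all $i$. The vectors $\hat R_b$ use $n$ further samples from each distribution. ∎

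### 5.2 Proof of Theorem 2

Write $\mathrm{Gap}(q,q')=\frac12\Phi(q)+\frac12\Phi(q')-\Phi(\frac{q+q'}2)$. The following lemma is proved in Appendix A.

**Lemma 5.** *For $p<\infty$ and $q,q'\in\Delta_m$,*
$$\mathrm{Gap}(q,q')\ge c\,\kappa^{p-1}\sum_i\big(q_i^{p/2}-(q_i')^{p/2}\big)^2.\tag{5}$$
*For every $p\in(0,\infty]$, there is a constant $C_0>0$ such that*
$$\Phi(q)-\Phi(\mathbf 1/m)\ge m^{-C_0}\|q-\mathbf 1/m\|_1^2.\tag{6}$$

For $\rho\ge\Phi(\mathbf 1/m)$, a range that includes $[0,1]$, define
$$F_w(\rho)=\max_{\Phi(q)\le\rho}\phi(w,q),\qquad f(\rho)=\min_wF_w(\rho).$$
Since $\Phi$ is convex, both functions are concave and nondecreasing, with values in $[0,1]$. Also, $g(q)\le f(\Phi(q))$ for every $q$. Hence (3) gives, at every solved point,
$$|\hat f(\rho)-f(\rho)|\le\alpha,\qquad F_{\bar w(\rho)}(\rho)\le f(\rho)+2\alpha,\qquad g(\bar q(\rho))\ge f(\rho)-2\alpha.\tag{7}$$

**Step 1: Accuracy.** Call $f(o)-\frac12(f(l)+f(r))$ the *defect* of $[l,r]$. By (7), every split interval has defect greater than $\alpha$. Every final interval longer than $2^{-H}$ has defect at most $5\alpha$.

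For intervals of length $2^{-H}$, suppose $\rho\ge0$ and $\Phi(q)\le\rho+2^{-H}$. If $\|q-\mathbf 1/m\|_1\le\alpha$, put $q'=\mathbf 1/m$. Otherwise, put $q'=(1-\alpha)q+\alpha\mathbf 1/m$, so that (6) gives $\Phi(q')\le\Phi(q)-\alpha^3m^{-C_0}$. In both cases $\Phi(q')\le\rho$ and $|\phi(w,q)-\phi(w,q')|\le\alpha$ for all $w$. Thus $f(\rho+2^{-H})\le f(\rho)+\alpha$, and all final intervals have defect at most $5\alpha$.

A nonnegative concave function on an interval is at most twice its value at the midpoint. Let $\chi$ be the chord of $f$ over a final interval. Applying this fact to $f-\chi$ and $F_{\bar w(o)}-\chi$ gives, throughout that interval,
$$0\le f-\chi\le10\alpha,\qquad F_{\bar w(o)}-f\le F_{\bar w(o)}-\chi\le14\alpha=\epsilon.\tag{8}$$
This proves (i).

**Step 2: Counting points of similar slope.** Every nonzero solved point is at least $2^{-H-1}$, so the left derivative of $f$ there is at most $2^{H+1}$. Partition these points into *cells* according to whether that derivative lies in $[0,\alpha]$ or in $(\lambda,2\lambda]$, for $\lambda=\alpha,2\alpha,4\alpha,\dots$. There are $O(H)$ cells, and each consists of consecutive solved points. The point $0$ adds at most $1$ to the envelope.

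Fix a cell $\rho_1<\dots<\rho_M$, and let $I=[\rho_1,\rho_M]$. Apart from $1/2$ and $1$, each of its points is the midpoint of one half of a split interval that meets $I$. Only $O(H)$ split intervals meet $I$ without lying inside it, since each contains $\rho_1$ or $\rho_M$.

An interval of length $h$ has defect $h(\sigma_1-\sigma_2)/4$, where $\sigma_1$ and $\sigma_2$ are the secant slopes on its two halves. If it is split, then $\sigma_1-\sigma_2>4\alpha/h$. For the cell with slopes in $[0,\alpha]$, no interval inside $I$ is split, so $M=O(H)$.

For the cell with slopes in $(\lambda,2\lambda]$, the slope drops by at most $\lambda$ across $I$, and $|I|\le\min\{1,1/\lambda\}$. The number of split intervals of length $h$ inside $I$ is therefore at most $\min\{|I|/h,\ h\lambda/(4\alpha)\}$. Summing over dyadic $h$ gives
$$M\le C_1\Big(H+\sqrt{\min\{\lambda,1\}/\alpha}\Big).\tag{9}$$

Each cell thus has envelope $O(H+\epsilon^{-1/2})$, which proves the bound $CH^2\epsilon^{-1/2}$. For $p=\infty$, all weights are at most $1/\kappa$, so the envelope is also at most $\Gamma(\kappa)$ and (ii) follows. It remains to show that, for $p<\infty$, each cell has envelope $O(H+\Gamma(\kappa))$. We may assume that its slopes lie in $(\lambda,2\lambda]$ and that $M>2C_1H$. Then (9) gives
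$$\alpha/\lambda\le4C_1^2/M^2.\tag{10}$$

**Step 3: Neighboring weights are close.** Put $q^j=\bar q(\rho_j)$, $q^\circ=\frac12(q^j+q^{j+1})$, and $\rho^\circ=\frac12(\rho_j+\rho_{j+1})$. The points $\rho_j$ and $\rho_{j+1}$ lie in one final interval. By concavity of $g$, (7), and (8),
$$g(q^\circ)\ge\tfrac12\big(f(\rho_j)+f(\rho_{j+1})\big)-2\alpha\ge f(\rho^\circ)-12\alpha.$$
On the other hand, $\Phi(q^\circ)\le\rho^\circ-\mathrm{Gap}(q^j,q^{j+1})$, and $f$ has slope at least $\lambda$ everywhere to the left of $\rho^\circ$. Hence
$$g(q^\circ)\le f(\Phi(q^\circ))\le f(\rho^\circ)-\lambda\,\mathrm{Gap}(q^j,q^{j+1}).$$
So $\mathrm{Gap}(q^j,q^{j+1})\le12\alpha/\lambda$. With $y^j_i=(q^j_i)^{p/2}$, inequalities (5) and (10) give
$$\|y^{j+1}-y^j\|_2^2\le C\kappa^{1-p}/M^2.\tag{11}$$

**Step 4: Bounding the envelope.** Let $J=\lceil\Gamma(\kappa)\rceil$. If $M\le J$, we are done. Otherwise, divide the cell into at most $J$ segments, each with at most $2M/J$ consecutive points. Let $j^*$ denote the first index in the segment containing $j$, and put $e_i=\max_j|y^j_i-y^{j^*}_i|\le1$. By the Cauchy–Schwarz inequality and (11),
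$$\sum_ie_i^2\le\frac{2M}J\sum_{j<M}\|y^{j+1}-y^j\|_2^2\le\frac{C\kappa^{1-p}}J.$$
Since $q^j_i\le C(q^{j^*}_i+e_i^{2/p})$, the envelope of the cell is at most $C(J+\sum_ie_i^{2/p})$.

If $p<1$, then $\sum_ie_i^{2/p}\le\sum_ie_i^2\le C\Gamma(\kappa)$. If $p\ge1$, Hölder's inequality gives
$$\sum_ie_i^{2/p}\le m^{1-1/p}\Big(\sum_ie_i^2\Big)^{1/p}\le C(m/\kappa)^{1-1/p}J^{-1/p}\le C\Gamma(\kappa).$$
Summing over the cells proves (ii). ∎

### 5.3 Proof of Theorem 3

Every solved point is a multiple of $2^{-H-1}$. All calls therefore belong to a deterministic list of at most $m2^{H+2}$ possible calls. Give each call on this list its own internal randomness, and imagine running all of them on the tapes. Taken alone, each receives fresh independent samples, so Theorem 1 applies to it. By a union bound, with probability at least $1-\delta$, its conclusions hold for the whole list, and hence for the adaptively chosen calls.

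On this event, (3) and Theorem 2(i) show that the output is an $\epsilon$-path. Let $\mathcal A$ be the set of all returned weights. The number of samples drawn from $\mathcal P_i$ is the longest prefix of its tape read by any executed call. The total is thus at most
$$2T\,\mathrm{env}(\mathcal A)+2nm\le2nD^2G^2\,\mathrm{env}(\mathcal A)+4nm,$$
where $n=O(\epsilon^{-2}\ln(m/(\epsilon\delta)))$. There are at most $\lceil\log_2m\rceil$ ranges, so Theorem 2(ii) gives
$$\mathrm{env}(\mathcal A)\le\kappa_0+C\ln^3(m/\epsilon)\min\Big\{\sup_{\kappa_0\le\kappa<m}\Gamma(\kappa),\ \epsilon^{-1/2}\Big\}.$$

If $p\le1$ or $\mathcal K=[1,m]$, then $\kappa_0=1$ and $\Gamma(\kappa)\le m^a$. Now let $p>1$ and $\mathcal K=[m]$. If $m^a>\epsilon^{-1/2}$, the second term of the minimum suffices. Otherwise $\kappa_0=m^a$, and $\Gamma(\kappa)\le\Gamma(m^a)=m^a$ for all $\kappa\ge\kappa_0$. ∎

### 5.4 Proof of Theorem 4

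Rescaling $w$ changes $D$ and $G$ while preserving their product, so we need only control $DG$. We prove the two terms separately.

**The term $m/\epsilon^2$.** This term is due to Soma et al. (2022), and we include a short proof for our success criterion. Take $k=1$ and $\mathcal W=[-1,1]$. Distribution $1$ has loss $\frac12-2\epsilon w$. Every other distribution has loss $\frac12+\frac y4+2\epsilon w-4\epsilon$, where $y$ is a random sign.

If all signs are unbiased, an $\epsilon$-optimal model has $w\ge1/2$. If one distribution instead has $\mathrm E[y]=32\epsilon$, it has $w\le-1/2$. In the unbiased instance, some $i\ge2$ is sampled at most $N/(m-1)$ times in expectation. The KL divergence between the transcripts without and with a bias on that distribution is $O(\epsilon^2N/m)$. Pinsker's inequality gives $N\ge cm/\epsilon^2$.

**The main construction.** Let $d=\lfloor D^2G^2\rfloor$, $\beta=1/100$, and $\xi=8000\epsilon$. The model is $w=(\theta,u)\in[1,3]\times[-1,1]^d$. The function $\nu=\frac12((\theta-2)^2+\|u\|_2^2)$ has range at most $d$.

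Choose disjoint sets $S_0,\dots,S_J\subseteq[m]$, slopes $\tau_1,\dots,\tau_J\in[1,3]$, and hidden vectors $v_1,\dots,v_J\in\{\pm1\}^d$.

- Distributions in $S_0$ have the deterministic loss $A-\beta\theta$, where $A=1$ if $p\ge1$ and $A=1/4$ if $p<1$.
- A distribution in $S_j$, $j\ge1$, draws a uniform coordinate $l\in[d]$ and a sign $y$ with conditional mean $\xi v_{j,l}$. Its loss is $\frac12+\beta(\tau_j\theta-\tau_j^2/2-yu_l)$.
- Any remaining distributions have loss $0$.

All losses are affine, lie in $[0,1]$, and have gradients of norm at most $1$. Write $r_j$ for the risk on $S_j$. For $j\ge1$,
$$r_j(\theta,u)=\frac12+\beta\Big(\frac{\theta^2}2-\frac{(\theta-\tau_j)^2}2-\frac\xi d\langle v_j,u\rangle\Big)\in[0.47,0.56].$$
We write $q(S)=\sum_{i\in S}q_i$.

**Lemma 6.** *Suppose there are levels $k_1,\dots,k_J\in\mathcal K$, not depending on the hidden vectors, with the following property. For all hidden vectors and all $j\in[J]$, some saddle point $(w^*,q^*)$ of $\phi$ on $\mathcal W\times\mathcal Q_{k_j}$ satisfies*
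$$q^*(S_j)-\sum_{i\in[J]\setminus\{j\}}q^*(S_i)\ge\frac18.\tag{12}$$
*Then $N\ge Jd/(50\xi^2)$.*

The proof is in Appendix A. Taking $J=1$ and $S_1=[m]$ already gives $N\ge cd/\epsilon^2$. Now set
$$J=\big\lfloor\gamma\min\{m^a,\epsilon^{-1/2}\}\big\rfloor,$$
where $\gamma\le1/600$ is a sufficiently small constant depending on $p$. If $J=0$, which includes the case $p=1$, the bound just obtained suffices. So assume $J\ge1$. It remains to verify (12).

We will choose
$$x_j\in X_j=\Big[\frac12+\frac{2j-2}{8J},\ \frac12+\frac{2j-1}{8J}\Big]\subset\Big[\frac12,\frac34\Big],\qquad\tau_j=\frac{x_j}{1-x_j}.$$
The derivative of $x/(1-x)$ lies in $[4,16]$ on this range. Hence any such choice satisfies
$$\frac{|i-j|}{2J}\le|\tau_i-\tau_j|\le\frac{6|i-j|}J.\tag{13}$$
Our choice of $J$ ensures $\xi\le1/(32J^2)$. If $i\ne j$ and $\tau_j$ lies weakly between $\tau_i$ and $\theta$, then for every $u$,
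$$r_j(\theta,u)-r_i(\theta,u)\ge\beta\Big(\frac{(\tau_i-\tau_j)^2}2-2\xi\Big)\ge\frac{\beta(i-j)^2}{16J^2}.\tag{14}$$

**The case $1<p\le\infty$.** Let $|S_0|=s_0$, where $s_0=1$ for real levels and $s_0=16J$ for integer levels. For $j\ge1$, let
$$|S_j|=s=\big\lceil s_0(32J^2/\beta)^{1/(p-1)}\big\rceil,$$
with $s=s_0$ when $p=\infty$. For both sets of levels, $s_0+Js\le CJ^{1/a}\le m$ once $\gamma$ is small.

Let $q^{j,x}$ spread mass $x$ uniformly on $S_0$ and mass $1-x$ uniformly on $S_j$. Put $k(x)=\mathrm{eff}_p(q^{j,x})\in[1,m]$. We claim that $-k'(x)\ge s_0/2$ on $[\frac12,\frac34]$. For $p=\infty$, this follows from $k(x)=s_0/x$. For finite $p$,
$$k(x)=s_0h(x)^{-1/(p-1)},\qquad h(x)=x^p+\omega(1-x)^p,\qquad\omega=(s_0/s)^{p-1}\le\frac\beta{32J^2},$$
and the claim follows from $h\le x^{p-1}\le1$ and $h'\ge px^{p-1}/2$. When $s_0=16J$, the function $k(\cdot)$ therefore varies by at least $1$ on each $X_j$. In either case, we can choose $x_j\in X_j$ with $k_j=k(x_j)\in\mathcal K$.

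We show that $w^*=(\tau_j,v_j)$ and $q^*=q^{j,x_j}$ form a saddle point. This gives (12), since $1-x_j\ge1/4$. The coefficient of $\theta$ in $\phi(\cdot,q^*)$ is $\beta((1-x_j)\tau_j-x_j)=0$, so $w^*$ minimizes $\phi(\cdot,q^*)$.

At $w^*$ we have $0<r_0-r_j<1$. By (14), all distributions outside $S_0\cup S_j$ have risk at most $r_j-\beta/(16J^2)$. If $p=\infty$, every $q\in\mathcal Q_{k_j}$ has $q(S_0)\le x_j$, so $q^*$ maximizes $\phi(w^*,\cdot)$.

If $p<\infty$, choose $\lambda$ and $\mu>0$ such that
$$r_0=\lambda+\mu(x_j/s_0)^{p-1},\qquad r_j=\lambda+\mu((1-x_j)/s)^{p-1}.$$
Then $r_j-\lambda\le\omega(r_0-\lambda)$, which gives $r_j-\lambda\le\omega/(1-\omega)\le\beta/(16J^2)$. Consequently, $R_i(w^*)\le\lambda+\mu(q_i^*)^{p-1}$ for all $i\in[m]$, with equality on the support of $q^*$. Every $q\in\mathcal Q_{k_j}$ has $\|q\|_p\le\|q^*\|_p$, so Hölder's inequality gives
$$\phi(w^*,q)\le\lambda+\mu\|q\|_p\|q^*\|_p^{p-1}\le\lambda+\mu\|q^*\|_p^p=\phi(w^*,q^*).$$

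**The case $0<p<1$.** Let $S_j=\{j\}$ for $j\in[J]$, and let $S_0$ contain the other $s_0=m-J\ge m/2$ distributions. Our choice of $J$ gives
$$s_0\ge s_0^{1-p}\ge J^2/(2\gamma^2).\tag{15}$$
Put $k(x)=s_0x^{p/(1-p)}$. On $[\frac12,\frac34]$, both $k$ and $k'$ are at least $cs_0$. For small $\gamma$, we can thus choose $x_j\in X_j$ so that $k_j=k(x_j)$ is an integer with $J<k_j<m$.

By the minimax theorem, a saddle point $((\theta^*,u^*),q^*)$ exists at level $k_j$. All risks below are evaluated at $(\theta^*,u^*)$. The uniform weights satisfy the constraint $\sum_iq_i^p\ge k_j^{1-p}$ strictly. Hence $q^*$ maximizes $\sum_iq_iR_i+\frac\mu p\sum_iq_i^p$ over $\Delta_m$ for some Lagrange multiplier $\mu\ge0$.

If $\mu=0$, then $q^*$ is supported on $[J]$, because $r_0<1/4$. This contradicts $k_j>J$. So $\mu>0$ and the constraint is tight. Since $t^p$ has infinite derivative at $0$, $q^*$ has full support, and for some $\lambda$,
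$$R_i+\mu(q_i^*)^{p-1}=\lambda\quad\text{for all }i\in[m].\tag{16}$$
In particular, $q^*$ is constant on $S_0$. With $x=q^*(S_0)$, tightness reads
$$s_0^{1-p}(x_j^p-x^p)=\sum_{i\le J}(q_i^*)^p\in[0,J].$$
Using (15) and the fact that $t^p$ has derivative at least $p$ on $(0,1]$, we get
$$0\le x_j-x\le\frac{2\gamma^2}{pJ}.\tag{17}$$

Since $x\le3/4$, some $i\in[J]$ has $q^*_i\ge1/(4J)$. Comparing (16) at this index and on $S_0$ gives $\mu(s_0^{1-p}-4J)\le1$. By (15), $\mu\le4\gamma^2/J^2$.

Suppose first that $\theta^*>\tau_j$. For $i<j$, equations (14) and (16), together with $\lambda\ge r_j$, give
$$(q_i^*)^{1-p}\le\frac\mu{r_j-r_i}\le\frac{64\gamma^2}{\beta(j-i)^2}.$$
The series $\sum_{t\ge1}t^{1-2/(1-p)}$ converges, so
$$\sum_{i<j}(j-i)q_i^*\le C\gamma^2.\tag{18}$$
Because $\theta^*>1$ minimizes an affine function on $[1,3]$, that function has nonpositive slope. That is, $\sum_{i\le J}q_i^*\tau_i\le x$. Therefore
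$$\sum_{i\le J}q_i^*(\tau_i-\tau_j)\le x-(1-x)\tau_j\le4|x-x_j|.$$
Together with (13), (17), and (18), this yields $\sum_{j<i\le J}q_i^*\le C\gamma^2$.

If $\theta^*<\tau_j$, the slope is nonnegative and the same argument applies with the two sides of $j$ exchanged. If $\theta^*=\tau_j$, the derivation of (18) applies to both sides. In all cases, $\sum_{i\in[J]\setminus\{j\}}q_i^*\le C\gamma^2\le1/16$ for small $\gamma$. Since $\sum_{i\le J}q_i^*=1-x\ge1/4$, (12) follows.

Lemma 6 now gives $N\ge cD^2G^2\min\{m^a,\epsilon^{-1/2}\}/\epsilon^2$ for every $p$. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, the number of samples needed to postpone the choice of robustness level in GDRO. For the average top-$k$ risk, postponement multiplies the model-dependent cost by $\min\{\sqrt m,\epsilon^{-1/2}\}$. For Rényi balls, the exponent of $m$ is given by Table 1 and vanishes only for KL. We have not optimized the logarithmic factors or the dependence of the constants on $p$. Our bounds count samples, and the optimal number of gradient evaluations for a path is a separate question.

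## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 5

For $p<\infty$, write $\Psi(q)=\sum_ih(q_i)$, where $h(t)$ is $-t^p$, $t\ln t$, or $t^p$. Consider
$$\frac{\frac12h(s)+\frac12h(t)-h(\frac{s+t}2)}{(s^{p/2}-t^{p/2})^2},\qquad0\le s<t.$$
The numerator and denominator are both homogeneous of degree $p$, so we may take $t=1$. The ratio is continuous and positive on $[0,1)$, and it tends to $h''(1)/(2p^2)>0$ as $s\to1$. It is therefore bounded below by some $c>0$. Summing over coordinates and using $\psi(\kappa)-\psi(\kappa')\le\kappa^{1-p}$ proves (5).

For (6), let $r=\|q-\mathbf 1/m\|_1\le2$. The uniform weights minimize $\Phi$, so $\Phi(q)-\Phi(\mathbf 1/m)\ge2\,\mathrm{Gap}(q,\mathbf 1/m)$. Some coordinate has $1-mq_i\ge r/2$. For finite $p$, this coordinate satisfies
$$m^{-p/2}-q_i^{p/2}\ge m^{-p/2}\min\{1,p/2\}\,r/2.$$
Now (6) follows from (5), since $\kappa^{p-1}\ge1/m$ and $m\ge2$. For $p=\infty$, use $\|q\|_\infty-1/m\ge r/(2m)\ge r^2/(4m)$ and $\psi(\kappa)-\psi(\kappa')\le1$. ∎

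### A.2 Proof of Lemma 6

The optimal value at level $k_j$ is $g(q^*)$. For any $w=(\theta,u)$, we have $\langle v_j,v_j-u\rangle=\|v_j-u\|_1$. By (12),
$$\begin{aligned}\mathcal L_{k_j}(w)-g(q^*)&\ge\phi((\theta,u),q^*)-\phi((\theta,v_j),q^*)\\&=\frac{\beta\xi}d\sum_{i=1}^Jq^*(S_i)\langle v_i,v_j-u\rangle\ge\frac{\beta\xi}{8d}\|v_j-u\|_1=\frac{10\epsilon}d\|v_j-u\|_1.\end{aligned}$$
Estimate $v_j$ by the signs of the $u$-part of $w_{k_j}$. When the output is an $\epsilon$-path, at most one tenth of the $Jd$ estimated signs are wrong. The expected fraction of errors is therefore at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

We finish with Assouad's argument. Let $P_v$ be the law of the transcript under $v=(v_1,\dots,v_J)$, and let $v^{j,l}$ be $v$ with entry $(j,l)$ flipped. The probabilities of misestimating that entry under $v$ and under $v^{j,l}$ sum to at least $1-\mathrm{TV}(P_v,P_{v^{j,l}})$. So the average of these total variation distances over $v$, $j$, and $l$ is at least $1/5$.

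Let $N_j$ count the samples drawn from $S_j$. By the chain rule,
$$\mathrm{KL}(P_v\|P_{v^{j,l}})=\frac{\mathrm E_v[N_j]}d\,\xi\ln\frac{1+\xi}{1-\xi}\le\frac{4\xi^2\,\mathrm E_v[N_j]}d.$$
Since $\sum_jN_j\le N$, Pinsker's and Jensen's inequalities give $1/5\le\sqrt{2\xi^2N/(Jd)}$. ∎
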